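# A SHORT CONVERGENCE PROOF FOR A DERIVATIVE-FREE TRUST-REGION ALGORITHM WITH GAUSSIAN SMOOTHING AND ADAPTIVE MULTIPLE IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maggiar, Wächter, Dolinskaya, and Staum proposed a trust-region algorithm that minimizes the Gaussian convolution $F$ of a function $f$ over a compact convex set, using regression models built from all past values of $f$. They proved that, with probability one, all limit points of its iterates are stationary. We give a short proof of this theorem under the same hypotheses: $f$ is measurable and grows at most exponentially, and the acceptance test uses shrinking confidence intervals with summable error probabilities.

The proof passes to the limit in the normal equations of the regression, where the model gradient can be read off. This controls the models along the entire sequence of iterates and removes the need for a convergence theory of sample average minimizers. Apart from elementary facts, we use only the scalar strong law for uncorrelated random variables and the Borel–Cantelli lemma.

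**Key words.** Derivative-free optimization; trust-region method; Gaussian smoothing; adaptive multiple importance sampling; almost sure convergence

**AMS subject classifications.** 90C15, 90C30, 90C56

## 1. Introduction.

We are concerned with the problem

$$\min_{x\in C}F(x),\qquad F(x):=\int_{\mathbb R^n}f(y)\phi_\sigma(y;x)\,\mathrm dy,\tag{1.1}$$

where $C\subset\mathbb R^n$ is nonempty, compact, and convex, $\sigma>0$ is fixed, and $\phi_\sigma(\cdot\,;x)$ is the density of $\mathcal N(x,\sigma^2I)$. The function $f$ may be discontinuous. It is only required to be measurable and to satisfy, for some $K_f,a_f>0$,

$$|f(y)|\le K_f\exp(a_f\|y\|)\qquad\text{for all }y\in\mathbb R^n.\tag{1.2}$$

This bound justifies differentiation under the integral sign. Hence $F$ is smooth and, with $Z\sim\mathcal N(0,I)$,

$$\sigma\nabla F(x)=\mathbb E[f(x+\sigma Z)Z].\tag{1.3}$$

Maggiar, Wächter, Dolinskaya, and Staum [8] introduced a derivative-free method for (1.1), aimed at simulation output with deterministic noise. Their main result [8, Theorem 3.12] is that, with probability one (w.p.1), the method has only stationary limit points, provided (1.2) holds and its confidence intervals are valid and shrinking. We reprove this result as Theorem 3.4.

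### 1.1. Motivation: Reading the Gradient from the Normal Equations.

The proof in [8] uses seven lemmas and two theorems imported from [11], namely a uniform law of large numbers and a convergence theorem for minimizers of parametrized sample average problems. It solves the limiting regression problem, confines the sampled solutions to a compact set, and applies the second theorem along a convergent subsequence of iterates. The trust-region analysis is then carried out along such random subsequences.

Most of this can be avoided. The model coefficients solve a linear system whose matrix converges, uniformly over $C$, to a constant matrix. The rows of that matrix for the linear monomials are rows of the identity, and the corresponding right-hand sides converge to (1.3). Thus the gradient error tends to zero along the whole sequence. The model Hessians need only be bounded, so their limit is never computed. What remains is a deterministic argument on a single sample path.

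The uniform convergence is also easy to prove directly. The sampled terms are dependent, but they and their gradients in $x$ are dominated by an independent and identically distributed (iid) sequence.

### 1.2. Earlier Work.

The closest work is [8], together with [11] and its conference version [6]. We know of no other proof of the theorem. The two limits in (3.2) below already appear in [8, Lemmas 3.4 and 3.6], where they provide bounds rather than identify the gradient. We also take from [8] the use of the Borel–Cantelli lemma and the lower bound on the radius obtained by looking back one iteration.

Obtaining a uniform law from a pointwise law and a Lipschitz bound is a standard device; see Andrews [1]. The martingale structure of adaptive importance sampling is exploited in [5, 6, 9]. Trust-region methods with inexact gradients are classical [2, 4]. A recent example of first establishing eventual accuracy and then arguing path by path, for a different algorithm, is [10]. Our contribution is the shorter route through these ideas. No result of [6, 8, 11] is used in the proofs.

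### 1.3. Notation and Structure of the Paper.

Vector norms are Euclidean, and matrix norms and condition numbers are spectral. Section 2 states the algorithm, Section 3 contains the proofs, and Section 4 closes with two remarks.

## 2. Description of the Algorithm.

This section restates Algorithm 1 of [8]. The points where its printed formulas need interpretation are listed in Section 2.4.

### 2.1. Sampling and Model Construction.

Number the samples in the order in which they are drawn. As in [8, Section 3.1],

$$y_i=t_i+\sigma Z_i,\qquad i=1,2,\dots,$$

where the $Z_i$ are iid standard normal vectors and $t_i\in C$ is determined by the history $\mathcal F_{i-1}$, of which $Z_i$ is independent. For $x\in C$ put

$$w_i(x):=\frac{\phi_\sigma(y_i;x)}{\phi_\sigma(y_i;t_i)},\qquad z_i(x):=\frac{y_i-x}{\sigma}.$$

The model in iteration $k$ is

$$m_k(x_k+p)=b_k+g_k^Tp+\tfrac12p^TH_kp,$$

with $H_k$ symmetric. It minimizes $\sum_{i\le l}w_i(x_k)\,(m_k(y_i)-f(y_i))^2$, where $l$ is the current number of samples.

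Let $u(z)$ be the vector of the monomials

$$1;\qquad \tfrac12(z^{(j)})^2\ \ (1\le j\le n);\qquad z^{(j)}\ \ (1\le j\le n);\qquad z^{(j)}z^{(j')}\ \ (j<j').$$

Then $m_k(x_k+\sigma z)=\theta_k^Tu(z)$, where $\theta_k$ consists of $b_k$, the diagonal of $\sigma^2H_k$, the vector $\sigma g_k$, and the entries of $\sigma^2H_k$ above the diagonal. The normal equations are

$$K_l(x_k)\,\theta_k=r_l(x_k),\tag{2.1}$$

where

$$K_l(x):=\frac1l\sum_{i=1}^lw_i(x)\,u(z_i(x))\,u(z_i(x))^T,\qquad r_l(x):=\frac1l\sum_{i=1}^lw_i(x)f(y_i)\,u(z_i(x)).$$

### 2.2. Trial Step.

Define

$$\tilde\chi(g,x):=\max\{-g^Td:\ x+d\in C,\ \|d\|\le1\},\tag{2.2}$$

and set $\chi(x):=\tilde\chi(\nabla F(x),x)$ and $\chi_k:=\tilde\chi(g_k,x_k)$. These numbers are nonnegative, and $x\in C$ is stationary for (1.1) exactly when $\chi(x)=0$.

For a trial point $s_k$, the predicted and actual decreases are

$$\pi_k:=m_k(x_k)-m_k(s_k),\qquad \delta_k:=F(x_k)-F(s_k).$$

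Given the radius $\Delta_k$, the trial point must satisfy

$$s_k\in C,\qquad\|s_k-x_k\|\le\Delta_k,\qquad \pi_k\ge\tfrac12\chi_k\min\Big\{\frac{\chi_k}{1+\|H_k\|},\,\Delta_k,\,1\Big\}.\tag{2.3}$$

One such point is $x_k+\tau d$, where $d$ attains the maximum defining $\chi_k$ and $\tau$ is the minimum in (2.3).

### 2.3. Complete Algorithm.

**ALGORITHM 1.**

**Parameters:** $0<\eta_L<\eta_U<1$, $\ 0<\gamma_{\rm dec}<1<\gamma_{\rm inc}$, $\ 0<\Delta_{\rm reset}<\Delta_{\max}$, numbers $\alpha_k\in(0,\frac12)$ with $\sum_k\alpha_k<\infty$, and

$$\kappa_{\max}>\kappa_n:=\frac{n+6+\sqrt{n^2+12n+4}}{n+6-\sqrt{n^2+12n+4}}.$$

**Step 0: Initialization.** Choose $x_0\in C$ and $\Delta_0>0$, draw $(n+1)(n+2)/2$ samples, and set $k=0$.

**Steps 1–2: Model.** While $\operatorname{cond}K_l(x_k)>\kappa_{\max}$, draw a sample with mean $x_k$. Then compute $m_k$ from (2.1).

**Step 3: Trial point.** Choose $s_k$ satisfying (2.3), and draw a sample with mean $s_k$.

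**Step 4: Test.** If $\pi_k=0$, reject. Otherwise compute a confidence interval $[L_k,U_k]$ for $\delta_k$.

- If $L_k\ge\eta_L\pi_k$, accept.
- Otherwise, if $U_k\le\eta_U\pi_k$, reject.
- Otherwise draw one sample with mean $x_k$ and one with mean $s_k$, and repeat Step 4.

**Update.** Set

$$(x_{k+1},\Delta_{k+1})=\begin{cases}\big(s_k,\ \max\{\Delta_{\rm reset},\min\{\gamma_{\rm inc}\Delta_k,\Delta_{\max}\}\}\big)&\text{after acceptance},\\ (x_k,\ \gamma_{\rm dec}\Delta_k)&\text{after rejection}.\end{cases}$$

Increase $k$ by one and return to Steps 1–2.

### 2.4. Conventions.

1. Formula (2.4) of [8] prints the negative of (2.2). We use the nonnegative measure, as the proofs there do.
2. The decrease in (2.3) is implied by the one required in [8], which is $\frac12\chi_k\min\{\chi_k/\|H_k\|,\Delta_k\}$. Every step allowed there is therefore allowed here.
3. Each mixed monomial occurs once in $u$. Listing it twice, as in [8, (2.16)], would make $K_l$ singular.
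4. The test ratios in [8] are undefined when $\pi_k=0$. We count this case as a rejection.

## 3. Algorithm Convergence.

The following hypotheses hold throughout this section.

**ASSUMPTION 1.** *The function $f$ is measurable and satisfies (1.2).*

**ASSUMPTION 2.** *The probability that iteration $k$ is decided by an interval not containing $\delta_k$ is at most $\alpha_k$. W.p.1, if Step 4 is repeated indefinitely within an iteration, then $U_k-L_k\to0$.*

Assumption 2 is not an additional requirement. It spells out the properties of the intervals that are postulated in [8, Section 2.4] and used in [8, Lemmas 3.10 and 3.11].

### 3.1. Sample Average Approximation.

We use Rajchman's strong law [3, Theorem 5.1.2]: *if real random variables are pairwise uncorrelated, with a common mean and uniformly bounded second moments, then their averages converge to that mean w.p.1.*

Every loop of Algorithm 1 draws a sample. The sequence $\{y_i\}$ is therefore infinite whether or not the inner loops terminate.

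**LEMMA 3.1.** *Let $h$ be a measurable function satisfying a bound of the form (1.2), and let $P$ be a polynomial on $\mathbb R^n$. Define*

$$X_i(x):=w_i(x)\,h(y_i)\,P(z_i(x)),\qquad G(x):=\mathbb E[h(x+\sigma Z)P(Z)].$$

*Then $G$ is Lipschitz on $C$ and, w.p.1, $G_l:=\frac1l\sum_{i=1}^lX_i$ converges to $G$ uniformly on $C$.*

*Proof.* With $v=(x-t_i)/\sigma$ we have

$$X_i(x)=h(t_i+\sigma Z_i)\,P(Z_i-v)\exp\big(v^TZ_i-\tfrac12\|v\|^2\big).$$

Here $x$ enters only through $v$, and both $t_i$ and $v$ range over fixed bounded sets. So there are deterministic constants $a,a'>0$ such that

$$|X_i(x)|+\|\nabla X_i(x)\|\le R_i:=a\exp(a'\|Z_i\|)\qquad\text{for all }i\text{ and all }x\in C.\tag{3.1}$$

The $R_i$ are iid and have finite second moment.

Fix $x\in C$. Given $\mathcal F_{i-1}$, the density of $y_i$ is $\phi_\sigma(\cdot\,;t_i)$, which cancels the denominator of $w_i(x)$. Hence $\mathbb E[X_i(x)\mid\mathcal F_{i-1}]=G(x)$. It follows that the $X_i(x)$ are uncorrelated with mean $G(x)$, and (3.1) bounds their second moments.

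Let $D$ be a countable dense subset of $C$. By the strong law, w.p.1,

$$G_l(x)\to G(x)\ \text{ for all }x\in D,\qquad\text{and}\qquad\frac1l\sum_{i=1}^lR_i\to\mathbb ER_1.$$

Since $C$ is convex, (3.1) shows that $G_l$ has Lipschitz constant $\frac1l\sum_{i\le l}R_i$ on $C$ and that $G=\mathbb EX_1$ has Lipschitz constant $\mathbb ER_1$. For $\epsilon>0$, choose a finite $\epsilon$-net of $C$ within $D$. Comparing each $x\in C$ with a nearest point of the net gives

$$\limsup_{l\to\infty}\ \sup_{x\in C}|G_l(x)-G(x)|\le2\epsilon\,\mathbb ER_1.$$

Let $\epsilon\to0$. ∎

The conclusion is unaffected if the finitely many initial pairs $(t_i,y_i)$ are chosen arbitrarily, since they contribute $O(1/l)$ uniformly on $C$.

Apply the lemma entrywise with $h=1$ and with $h=f$. W.p.1, uniformly in $x\in C$,

$$K_l(x)\to\Gamma:=\mathbb E[u(Z)u(Z)^T],\qquad r_l(x)\to r(x):=\mathbb E[f(x+\sigma Z)u(Z)],\tag{3.2}$$

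and $r$ is bounded on $C$.

Each of $Z^{(j)}$ and $Z^{(j)}Z^{(j')}$ has second moment $1$. Its product with any other entry of $u(Z)$ is odd in some coordinate and so has mean zero. Using also $\mathbb E(Z^{(j)})^4=3$, and writing $\mathbf 1$ for the vector of $n$ ones, we get

$$\Gamma=\begin{bmatrix}A&0\\0&I\end{bmatrix},\qquad A=\begin{bmatrix}1&\frac12\mathbf 1^T\\ \frac12\mathbf 1&\frac12I+\frac14\mathbf 1\mathbf 1^T\end{bmatrix}.\tag{3.3}$$

The matrix $\Gamma$ is positive definite, because a nonzero polynomial cannot vanish almost everywhere.

### 3.2. Well-Definedness.

The next result only ensures that the sequence of iterates is infinite. The value of $\kappa_n$ was computed by a determinant recursion in [7]; a $2\times2$ calculation suffices.

**COROLLARY 3.2.** *W.p.1, every iteration of Algorithm 1 terminates.*

*Proof.* The matrix $A$ acts as multiplication by $\frac12$ on the vectors $(0,b)$ with $\mathbf 1^Tb=0$. On their orthogonal complement, in the basis $(1,0)$, $(0,\mathbf 1/\sqrt n)$, it is

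$$\begin{bmatrix}1&\sqrt n/2\\ \sqrt n/2&(n+2)/4\end{bmatrix},\qquad\text{with eigenvalues}\quad\lambda_\pm=\frac{n+6\pm\sqrt{n^2+12n+4}}8.$$

Since $\lambda_+\ge1$ and $\lambda_+\lambda_-=\frac12$, we have $\lambda_-\le\frac12$. Thus $\operatorname{cond}\Gamma=\lambda_+/\lambda_-=\kappa_n<\kappa_{\max}$, and the loop in Steps 1–2 ends by (3.2).

If $\pi_k>0$, one of the two tests in Step 4 holds as soon as $U_k-L_k\le(\eta_U-\eta_L)\pi_k$. That loop therefore ends by Assumption 2. ∎

### 3.3. Convergence Proof.

**LEMMA 3.3.** *W.p.1, $\{H_k\}$ is bounded and $e_k:=\|g_k-\nabla F(x_k)\|\to0$.*

*Proof.* Let $l_k$ be the number of samples used for $m_k$. Step 3 gives $l_k\ge k$. By (3.2), $K_{l_k}(x_k)$ tends to the invertible matrix $\Gamma$, and $r_{l_k}(x_k)$ is bounded. By (2.1), $\{\theta_k\}$ is then bounded, and hence so is $\{H_k\}$. Moreover,

$$\Gamma\theta_k-r(x_k)=\big(\Gamma-K_{l_k}(x_k)\big)\theta_k+\big(r_{l_k}(x_k)-r(x_k)\big)\to0.$$

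By (3.3) and (1.3), the components of the left side that belong to the linear monomials form the vector $\sigma g_k-\sigma\nabla F(x_k)$. ∎

**THEOREM 3.4.** *Under Assumptions 1 and 2, w.p.1, every limit point $x_*$ of the iterates of Algorithm 1 satisfies $\chi(x_*)=0$.*

*Proof.* By Assumption 2 and the Borel–Cantelli lemma, w.p.1 only finitely many iterations are decided by an interval that misses $\delta_k$. Fix an outcome for which this holds, together with the conclusions of Corollary 3.2 and Lemma 3.3. The rest of the proof is deterministic.

There is $k_0$ such that, for $k\ge k_0$,

$$\delta_k\ge\eta_L\pi_k\ \text{ if }s_k\text{ is accepted},\qquad\delta_k\le\eta_U\pi_k\ \text{ if }s_k\text{ is rejected and }\pi_k>0.\tag{3.4}$$

In particular, $F(x_k)$ is nonincreasing for $k\ge k_0$. Let $\beta>0$ bound all $\|H_k\|$, and also $\|\nabla^2F\|$ on $C$. Taylor's theorem gives

$$|\pi_k-\delta_k|\le(e_k+\beta\Delta_k)\Delta_k.\tag{3.5}$$

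Suppose that a limit point $x_*$ has $\chi(x_*)>0$. Halving a maximizer in (2.2) yields $q\in C$ with $\|q-x_*\|\le\frac12$ and $\nabla F(x_*)^T(x_*-q)>0$. Choose $\varepsilon>0$ and a ball $B$ about $x_*$, of radius at most $\frac12$, on which $\nabla F(x)^T(x-q)\ge2\varepsilon$. Put

$$\bar\Delta:=\max\{1,\Delta_0,\Delta_{\max}\},\qquad c:=\frac{\varepsilon}{2\bar\Delta}\min\Big\{\frac{\varepsilon}{1+\beta},1\Big\}.$$

Enlarge $k_0$ so that $e_k\le\min\{\varepsilon,(1-\eta_U)c/2\}$ for $k\ge k_0$. The set $J:=\{k\ge k_0:x_k\in B\}$ is infinite.

For $k\in J$, the direction $q-x_k$ is admissible in (2.2), so $\chi_k\ge g_k^T(x_k-q)\ge2\varepsilon-e_k\ge\varepsilon$. Since $\Delta_k\le\bar\Delta$, (2.3) gives

$$\pi_k\ge c\Delta_k\qquad\text{for }k\in J.\tag{3.6}$$

*The radii are bounded away from zero on $J$.* If iteration $k\in J$ is rejected, then (3.4)–(3.6) give

$$(1-\eta_U)c\Delta_k\le\pi_k-\delta_k\le(e_k+\beta\Delta_k)\Delta_k,$$

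and hence

$$\Delta_k\ge\Delta_*:=\frac{(1-\eta_U)c}{2\beta}.\tag{3.7}$$

Now take any $k\in J$ with $k>k_0$. Either iteration $k-1$ was accepted, or it was rejected, in which case $x_{k-1}=x_k$ and $k-1\in J$. The update rule and (3.7) therefore yield

$$\Delta_k\ge\Delta_L:=\min\{\Delta_{\rm reset},\gamma_{\rm dec}\Delta_*\}>0.\tag{3.8}$$

*The radii tend to zero.* By (3.4), (3.6), and (3.8), each accepted iteration $k\in J$ with $k>k_0$ lowers $F$ by at least $\eta_Lc\Delta_L$. Since $F(x_k)$ is nonincreasing and bounded below, there are only finitely many such iterations. Choose $k\in J$ beyond all of them. Iteration $k$ is rejected, so $x_{k+1}=x_k$ and $k+1\in J$. By induction, every later iteration lies in $J$ and is rejected. Thus $\Delta_{k+j}=\gamma_{\rm dec}^j\Delta_k\to0$ as $j\to\infty$, contradicting (3.8). ∎

## 4. Concluding Remarks.

The theorem of [8] follows from two facts that hold along almost every run: the model gradients become exact while the model Hessians stay bounded, and the confidence intervals eventually stop erring. As in [8], the validity of the intervals is a hypothesis. We do not claim that the particular Student intervals implemented in [8, Section 4.1.1] satisfy Assumption 2.

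The radius reset shortens the proof but is not essential. Suppose that $\Delta_0\le\Delta_{\max}$ and that acceptance simply sets $\Delta_{k+1}=\min\{\gamma_{\rm inc}\Delta_k,\Delta_{\max}\}$. The proof is unchanged through (3.7). By (3.4) and (3.6), the accepted steps with $k\in J$ have finite total length. Since the iterates return arbitrarily close to the center of $B$, they must remain in $B$ from some index $k_1\ge k_0$ on. Then (3.7) gives $\Delta_k\ge\min\{\Delta_{k_1},\gamma_{\rm dec}\Delta_*\}$ for all $k\ge k_1$. This bound replaces (3.8), and the last paragraph of the proof applies with $k_1$ in place of $k_0$.
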